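# Bias and Variance of Conic Optimization Layers via Face Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A conic optimization layer is trained by averaging derivatives of its solution map. These derivatives exist for almost all data, but their average need not be the derivative of the average, and their variance need not be finite. We determine when each failure occurs for programs with a linear objective and $m$ equality constraints. For every proper cone, we give an exact formula for the bias and a necessary and sufficient condition for it to vanish. For every symmetric cone, we find the sharp Sobolev exponent of the primal–dual solution map. It depends only on $m$ and the dimensions of the faces of the cone. In particular, a semidefinite layer is unbiased exactly when $m+1$ is not a triangular number. It is unbiased with finite variance exactly when none of $m-1,m,m+1,m+2$ is triangular. The same law holds, with $m=n$, for the Max-Cut relaxation on $n$ vertices.

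## 1 Introduction

Placing a convex program inside a learning model requires a backward pass for its solution (Amos & Kolter, 2017; Agrawal et al., 2019). In dOPT, Yang et al. (2026) obtain one from an equality-constrained quadratic program (QP) built from the critical cone and its curvature. They assume nondegeneracy, strict complementarity, second-order sufficiency and $C^2$-cone reducibility. For linear and semidefinite programs (LPs and SDPs), these hold at almost all solvable data.

Almost-everywhere correctness is not enough for training. The derivative of an LP solution with respect to the cost is almost everywhere zero, and all of the sensitivity lies in jumps across a null set. Curved cones give nonzero derivatives, but they have flat faces too. Does the backward pass still miss part of the sensitivity? Can nearly degenerate instances give it infinite variance?

Both questions concern the neighborhood of the set where the local theory fails. We answer them by integrating the determinant of the backward system over all primal–dual pairs. The resulting integrals are governed by the face dimensions closest to $m$.

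**Our contributions are the following.**

- For every proper cone, we compute the part of the derivative that the backward pass misses and characterize when it is zero (Theorem 4.1).
- For every symmetric cone, we find the exact integrability exponents of the cost Jacobian and of the full primal–dual Jacobian (Theorem 4.2).
- We specialize to LPs, second-order cone programs (SOCPs) and SDPs, give a rank test for structured SDP layers, and prove the sharp law for Max-Cut (Section 5).

## 2 Related Work

Local sensitivity theory is presented by Bonnans & Shapiro (2000). Genericity of its hypotheses is studied by Alizadeh et al. (1997) and Pataki & Tunçel (2001), and dimension counts for faces of spectrahedra appear in Pataki (1998). Bolte et al. (2021) obtain conservative Jacobians for conic layers under an invertibility assumption. Bolte et al. (2026) treat optimal values without uniqueness. Bellon et al. (2021) classify the irregular points of one-parameter SDPs, including jumps. These results do not determine the integrability of the solution's derivative.

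Bias caused by discontinuities is familiar in stochastic gradient estimation (Lee et al., 2018; Suh et al., 2022), and the vanishing gradients of LP layers motivate smoothing (Berthet et al., 2020). The eigenvector case $m=1$ of our exponent reflects the noncrossing rule of von Neumann & Wigner (1929).

Several of our tools are classical. We use Minty's (1962) parametrization, which Alberti & Ambrosio (1999) applied to distributional derivatives of monotone maps. Their theory gives bounded variation in the cost alone. We also use the representation of weighted least squares as an average of basic solutions (Ben-Tal & Teboulle, 1990). The closest probabilistic work is Amelunxen & Bürgisser (2012), who derive the rank distribution of a Gaussian SDP from curvature measures and eigenvalue integrals. To our knowledge, the bias criterion and the general exponents below are new.

## 3 Preliminaries

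Let $\mathcal K\subset\mathbb R^N$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $1\le m<N$. For data $\theta=(A,b,c)\in\mathbb R^{m\times N}\times\mathbb R^m\times\mathbb R^N$, the layer returns
$$
z^*(\theta)\in\operatorname*{arg\,min}_z\ \langle c,z\rangle\quad\text{s.t.}\quad Az=b,\quad z\in\mathcal K. \tag{P}
$$
We work on the open set $\Omega$ where $A$ is onto and both (P) and its dual are strictly feasible. Write $L=\ker A$.

### 3.1 The KKT Conditions and Their Parametrization

The optimality conditions are
$$
Az=b,\qquad \mu=c-A^T\nu,\qquad z\in\mathcal K,\qquad \mu\in\mathcal K^*,\qquad \langle z,\mu\rangle=0 .
$$
Let $\Pi$ be the projection onto $\mathcal K$. By Moreau's decomposition, the last three conditions say that $z=\Pi(w)$ for $w=z-\mu$. Primal–dual solutions therefore correspond to preimages of $\theta$ under
$$
\Phi(A,w,\nu)=\bigl(A,\ A\Pi(w),\ \Pi(w)-w+A^T\nu\bigr).
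$$
Put $U=\Phi^{-1}(\Omega)$. When $A$ is held fixed, we write $\Omega_A$, $U_A$ and $\Phi_A$.

### 3.2 Cone Geometry

The map $\Pi$ is a nonexpansive gradient of a convex function. For almost every $w$, it thus has a symmetric derivative $D=D(w)$ with $0\preceq D\preceq I$. Define
$$
F=\ker(I-D),\qquad T=\operatorname{range}D .
$$
We call $k$ a *flat dimension* of $\mathcal K$ if $\{w:\dim F=k\}$ has positive measure. For symmetric cones, the flat dimensions are exactly the dimensions of the faces (Appendix C.1).

Linearizing $\Phi$ gives the backward system
$$
M\begin{bmatrix}\mathrm dw\\ \mathrm d\nu\end{bmatrix}
=\begin{bmatrix}-\mathrm dc+\mathrm dA^T\nu\\ \mathrm db-\mathrm dA\,z\end{bmatrix},
\qquad
M=\begin{bmatrix}I-D&-A^T\\ AD&0\end{bmatrix}. \tag{1}
$$
If $M$ is invertible, define $[G\ \ B]=[D\ \ 0]M^{-1}$, so that
$$
\mathrm dz=-G(\mathrm dc-\mathrm dA^T\nu)+B(\mathrm db-\mathrm dA\,z). \tag{2}
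$$
Equivalently, $\mathrm dz$ solves an equality-constrained QP on $T$ with Hessian $D^\dagger-I$. For the PSD cone this is the reduction of Yang et al. (2026): $T=\ker C^*$, and the Hessian is $-H^*$.

Whether or not $M$ is invertible, we define $[\widehat G\ \ \widehat B]=[D\ \ 0]\operatorname{adj}M$, where $\operatorname{adj}$ is the adjugate.

### 3.3 Bias, Moments and Notation

For almost every $\theta\in\Omega$, the solution is unique and has the derivative (2) (Lemma A.2). Let $\xi$ have a compactly supported $C^1$ density $\rho$, with $\theta+\operatorname{supp}\rho\subset\Omega$. We call the layer *unbiased* if
$$
\mathbb E\,[\nabla z^*(\theta+\xi)]=\nabla_\theta\,\mathbb E\,[z^*(\theta+\xi)]
$$
for all such $\theta$ and $\rho$. By the definition of weak derivatives, this means $z^*\in W^{1,1}_{\rm loc}(\Omega)$. The layer is unbiased with finite $p$-th moments exactly when $z^*\in W^{1,p}_{\rm loc}(\Omega)$. Since $z^*$ is locally bounded, both properties pass to $\ell\circ z^*$ for any $C^1$ loss $\ell$.

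Throughout, $1\le p<\infty$ and $\Delta_r=r(r+1)/2$.

## 4 Bias and Sharp Moment Exponents

The first theorem identifies what the backward pass omits. It needs no smoothness, reducibility or semialgebraicity of the cone. Its proof is in Appendix B.

> **Theorem 4.1.** Let $\mathcal K$ be any proper cone.
>
> **(a)** The map $z^*$ has locally bounded variation on $\Omega$. For $\chi\in C_c^1(\Omega)$ and any fixed direction $\mathrm d\theta=(\mathrm dA,\mathrm db,\mathrm dc)$,
> $$
> -\int_\Omega z^*\,\nabla\chi[\mathrm d\theta]
> =\int_\Omega\chi\,\nabla z^*[\mathrm d\theta]
> -\int_{U\cap\{\det M=0\}}(\chi\circ\Phi)\,\widehat G\,(\mathrm dc-\mathrm dA^T\nu). \tag{3}
> $$
> Here $\widehat G\succeq0$, and the last term defines a measure carried by a null subset of $\Omega$.
>
> **(b)** The layer is unbiased if and only if $m+1$ is not a flat dimension of $\mathcal K$.
>
> **(c)** For a fixed surjective $A$, the layer is biased on $\Omega_A$ if and only if
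> $$
> \dim(F\cap L)=1\quad\text{and}\quad AT=\mathbb R^m \tag{4}
> $$
> hold on a subset of $U_A$ of positive measure.

With $\chi=\rho(\cdot-\theta)$, the left side of (3) is the derivative of the expected solution. The last integral is therefore the exact bias.

Now let $\mathcal K$ be a symmetric cone, such as any product of orthants, second-order cones and PSD cones. Define
$$
\psi_m(k)=\begin{cases}k-m,&k>m,\\[2pt] \tfrac12(m-k+3),&k\le m,\end{cases}
\qquad
p^*(m)=\min\{\psi_m(k):\ k\ge2\text{ is a face dimension of }\mathcal K\}.
$$
Thus $p^*(m)\ge1$, with equality exactly when $m+1$ is a face dimension. The next theorem is proved in Appendix C.

> **Theorem 4.2.** Let $\mathcal K$ be a symmetric cone.
>
> **(a)** The distributional derivative $\partial z^*/\partial c$ belongs to $L^p_{\rm loc}(\Omega)$ if and only if $p<p^*(m)$.
>
> **(b)** For $p<3$, we have $z^*\in W^{1,p}_{\rm loc}(\Omega)$ if and only if $p<p^*(m)$. In particular, the layer is unbiased with finite variance if and only if no face dimension $k\ge2$ lies in $\{m-1,m,m+1,m+2\}$.
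>
> **(c)** The primal–dual map $(z^*,\mu^*,\nu^*)$ belongs to $W^{1,p}_{\rm loc}(\Omega)$ if and only if
> $$p<\min\{p^*(m),\ p^*(N-m)\}.$$

**Remarks.** (*i*) The two branches of $\psi_m$ have an informal explanation. A face of dimension $k>m$ produces optimal sets of dimension $k-m$, for data of codimension $k-m$. Nearby, the derivative grows like the inverse distance. For $k\le m$, the restriction of $A$ to the span of the face has a singular value below $\sigma$ with probability about $\sigma^{m-k+1}$. The derivative is then about $\sigma^{-2}$, and the volume of costs leading to such solutions carries another factor $\sigma^2$.

(*ii*) The main difficulty is to show that no deeper degeneracy gives a heavier tail. Many primal and dual eigenvalues can tend to zero at unrelated rates, and the curvature involves their ratios. We handle all these regimes together, because eigenvalue repulsion cancels the denominators of the curvature (Lemma C.1).

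(*iii*) Noise need not be injected during training. Suppose a locally Lipschitz network produces the data $g(u)+\xi$, where $\xi$ is its final offset. The map $(u,\xi)\mapsto(u,g(u)+\xi)$ is locally bi-Lipschitz. By Fubini's theorem, for almost every fixed $\xi$ the map $u\mapsto z^*(g(u)+\xi)$ inherits $W^{1,p}_{\rm loc}$ regularity wherever the data lie in $\Omega$.

## 5 Applications to LP, SOCP, SDP, and Max-Cut

Inserting the face dimensions of the standard cones into Theorems 4.1 and 4.2 gives the following classification.

> **Theorem 5.1.** In the SDP rows, let $m\ge2$, and let $r$ be the largest rank whose face dimension is at most $m$.
>
> | Problem | Face dimensions | Biased exactly when | $p^*(m)$ |
> |---|---|---|---|
> | LP | $0,1,\dots,N$ | always | $1$ |
> | SOCP, one cone | $0,1,N$ | $m=N-1$ | $N-m$ |
> | Real SDP | $\Delta_0,\dots,\Delta_n$ | $m+1$ is triangular | $\min\{\Delta_{r+1}-m,\ \frac{m-\Delta_r+3}{2}\}$ |
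> | Complex SDP | $0,1,4,\dots,n^2$ | $m+1$ is a square | $\min\{(r+1)^2-m,\ \frac{m-r^2+3}{2}\}$ |
>
> For $m=1$, the real and complex SDP exponents are $2$ and $3$.

### 5.1 Products of Cones

Face dimensions add under products. An SOCP with more than $m$ cones is therefore always biased.

Consider next real PSD blocks, each of dimension greater than $m$. With two blocks, the layer is biased exactly when $m+1$ is a sum of two triangular numbers, that is, when $4m+5$ is a sum of two squares. With three or more blocks it is always biased, by Gauss's theorem that every positive integer is a sum of three triangular numbers.

### 5.2 Semidefinite Programs

For one real block, the smallest $m$ giving an unbiased layer with finite variance is $12$. The synthetic SDPs of Yang et al. (2026) have $m=104,\ 637,\ 2524,\ 5662$, with exponents $1,\ 5,\ 21,\ 9$. The first size is exceptional because $105=\Delta_{14}$.

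When $A$ is structured and only $(b,c)$ is learned, bias can be decided without solving any SDP.

> **Corollary 5.2.** Let $A:\mathbb S^n\to\mathbb R^m$ be onto, with a positive definite matrix in its row space. For each $r=1,\dots,n$, draw a Gaussian $V\in\mathbb R^{n\times r}$. Almost surely, the layer is biased on $\Omega_A$ if and only if, for some $r$:
>
> - the map $Y\mapsto A(VYV^T)$ on $\mathbb S^r$ has a one-dimensional kernel, and
> - the map $X\mapsto A(XV^T+VX^T)$ on $\mathbb R^{n\times r}$ is onto.

### 5.3 The Max-Cut Relaxation

The sharp exponent also holds for a completely explicit constraint system.

> **Theorem 5.3.** For $n\ge2$, let $Z^*(C)$ minimize $\langle C,Z\rangle$ subject to $\operatorname{diag}Z=\mathbf 1$ and $Z\succeq0$. If $\Delta_r\le n<\Delta_{r+1}$, then
> $$
> Z^*\in W^{1,p}_{\rm loc}(\mathbb S^n)\iff p<\min\Bigl\{\Delta_{r+1}-n,\ \frac{n-\Delta_r+3}{2}\Bigr\}.
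> $$
> In particular, this layer is biased exactly for $n=2,5,9,14,20,\dots$

Both results are proved in Appendix D.

**Remark.** The bias at $n=5$ reflects the fact that five points lie on a conic. A generic rank-three feasible matrix therefore lies on an edge of the feasible set, and the solution jumps from one end of that edge to the other.

## 6 Conclusion

For symmetric cones, face dimensions decide whether the backward pass is unbiased and whether it then has finite variance. With a single PSD block, most values of $m$ give both properties without smoothing. For LPs, none does.

The results have several limits. They concern linear objectives and give exponents, not constants, so the responsible events may be rare under a particular data distribution. For the primal solution alone as a function of all data, moments $p\ge3$ are only bracketed by Theorem 4.2(a) and (c). For fixed constraints other than Max-Cut, we decide bias but do not determine the exponent.

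## A Preliminaries

Work in an orthonormal eigenbasis of $D$, with eigenvalues $d_i$. For $S\subset\{1,\dots,N\}$, let $A_S$ be the corresponding columns of $A$. For $j=m,m+1$, define
$$
J_j=\sum_{|S|=j}\omega_S\det(A_SA_S^T),\qquad \omega_S=\prod_{i\in S}d_i\prod_{i\notin S}(1-d_i).
$$

**Lemma A.1.** We have
$$
\det M=J_m,\qquad \widehat G\succeq0,\qquad \operatorname{tr}\widehat G=J_{m+1},\qquad \widehat B=\tfrac12(\nabla_AJ_m)^T. \tag{5}
$$
Moreover, $J_m>0$ exactly when $F\cap L=\{0\}$ and $AT=\mathbb R^m$, and $J_m=0<J_{m+1}$ exactly when (4) holds. If $A$ is onto, then
$$
\dim\ker M=\dim(F\cap L)+\dim(T^\perp\cap L^\perp). \tag{6}
$$

*Proof.* By continuity, it suffices to prove (5) when $0\prec D\prec I$ and $A$ is onto. Put $\Theta=D(I-D)^{-1}=\operatorname{Diag}(\vartheta_i)$. The Cauchy–Binet formula gives
$$
R:=\det(A\Theta A^T)=\sum_{|S|=m}\det(A_S)^2\prod_{i\in S}\vartheta_i .
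$$
Block elimination gives $\det M=\det(I-D)R=J_m$ and
$$
B=\Theta A^T(A\Theta A^T)^{-1}=\tfrac12(\nabla_A\log R)^T,\qquad G=\Theta-BA\Theta\succeq0 .
$$
Furthermore,
$$
G_{ii}=\vartheta_i\bigl(1-\vartheta_i\,\partial_{\vartheta_i}\log R\bigr)=\frac1R\sum_{|S|=m,\ i\notin S}\det(A_S)^2\prod_{j\in S\cup\{i\}}\vartheta_j .
$$
Sum over $i$, group terms by $S\cup\{i\}$, and apply Cauchy–Binet again. This yields $J_m\operatorname{tr}G=J_{m+1}$.

Next, $\omega_S>0$ exactly when $F\subset\mathbb R^S\subset T$. Such a set of size $j$ with $\operatorname{rank}A_S=m$ forces $AT=\mathbb R^m$ and $\dim(F\cap L)\le j-m$. Conversely, if $AT=\mathbb R^m$, adding independent columns to those of $F$ produces such a set of size $m+\dim(F\cap L)$. This proves both criteria.

Finally, $M(y,\eta)=0$ implies $\langle Dy,(I-D)y\rangle=0$, so $y\in F\oplus T^\perp$. The equations then place the two components of $y$ in $L$ and $L^\perp$, and they determine $\eta$. This gives (6). ∎

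**Lemma A.2.** The map $\Phi:U\to\Omega$ is locally Lipschitz, onto and proper. Almost every $\theta\in\Omega$ has a single preimage, at which $J_m>0$, and every selection of solutions is differentiable at $\theta$ with derivative given by (1). For nonnegative or integrable $g$,
$$
\int_\Omega g=\int_U(g\circ\Phi)\,J_m. \tag{7}
$$
The same statements hold for $\Phi_A$.

*Proof.* Surjectivity is conic duality under strict feasibility. Near any point of $\Omega$, strictly feasible $z_0,\mu_0$ can be chosen continuously. Every solution satisfies $\langle z-z_0,\mu-\mu_0\rangle=0$, hence
$$
\langle z,\mu_0\rangle+\langle z_0,\mu\rangle=\langle z_0,\mu_0\rangle .
$$
This bounds $z,\mu,\nu$ locally uniformly, so $\Phi$ is proper.

The Jacobian determinant of $\Phi$ is $\pm J_m$, with a fixed sign. By the area formula, the points where $\Phi$ is not differentiable or $J_m=0$ have a null image. Outside that image, every point of a fiber is isolated. Fibers are convex, so the fiber is a single point. By properness, nearby fibers converge to it. Inverting the first-order expansion of $\Phi$ then gives differentiability. Equation (7) is the area formula. ∎

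**Lemma A.3.** For each $w\ne0$, there are vectors $u\perp v$ such that $(A,w,\nu)\in U$ whenever $A$ is onto and $u\in L\subset v^\perp$. In particular, $\{A:(A,w,\nu)\in U\}$ is nonempty and open.

*Proof.* Let $z=\Pi(w)$ and $\mu=z-w$. Choose $z_0\in\operatorname{int}\mathcal K$ and $\mu_0\in\operatorname{int}\mathcal K^*$, and set
$$
t=\frac{\langle z_0,\mu\rangle+\langle z,\mu_0\rangle}{\langle z_0,\mu_0\rangle}>0,\qquad u=tz_0-z,\qquad v=t\mu_0-\mu .
$$
Then $u\perp v$. If $u\in L\subset v^\perp$, the points $tz_0$ and $t\mu_0$ are strictly feasible. Such an $L$ exists because $1\le N-m\le N-1$. ∎

## B Proof of Theorem 4.1

Piola's identity states that $\int\nabla g\,\operatorname{adj}(\nabla\Phi)=0$ for compactly supported $g$, with $\nabla g$ a row vector (Evans, 2010, §8.1). It extends from smooth to locally Lipschitz $g$ and $\Phi$ by mollification.

Apply it componentwise to $g=f\cdot(\chi\circ\Phi)$, where $f$ is locally Lipschitz. This function has compact support by properness. With $\varsigma$ the fixed sign in $\det\nabla\Phi=\varsigma J_m$, we obtain
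$$
-\int_U f\,(\nabla\chi[\mathrm d\theta]\circ\Phi)\,J_m=\int_U(\chi\circ\Phi)\,\varsigma\,\nabla f\operatorname{adj}(\nabla\Phi)\,\mathrm d\theta. \tag{8}
$$
For $f=(w,\nu)$, the vector $\varsigma\nabla f\operatorname{adj}(\nabla\Phi)\,\mathrm d\theta$ equals $\operatorname{adj}M$ times the right side of (1). Indeed, this is a polynomial identity in $(A,D,z,\nu)$ that holds whenever $M$ is invertible. For $f=\Pi(w)$, the vector is therefore
$$
-\widehat G(\mathrm dc-\mathrm dA^T\nu)+\widehat B(\mathrm db-\mathrm dA\,z).
$$

**(a)** Take $f=\Pi(w)$. By (7), the left side of (8) is the left side of (3), and the set $\{J_m>0\}$ contributes $\int\chi\,\nabla z^*[\mathrm d\theta]$. As a function of $A$, the polynomial $J_m$ is nonnegative, so its gradient vanishes at its zeros. Thus $\widehat B=0$ on $\{J_m=0\}$ by (5), which proves (3). The last term is a locally finite measure by properness. It is carried by the null set $\Phi(\{J_m=0\})$.

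**(b), (c)** The layer is unbiased exactly when this measure vanishes. Since $\widehat G\succeq0$, taking the trace of its $c$-block shows that this happens exactly when $\{J_m=0<J_{m+1}\}$ is null in $U$. The same argument applies to $\Phi_A$, so Lemma A.1 gives (c).

For fixed $w$ and almost every $A$, we have $\dim(F\cap L)=(\dim F-m)_+$, and $AT=\mathbb R^m$ whenever $\dim T\ge m$. Hence (4) is almost everywhere equivalent to $\dim F=m+1$. Fubini's theorem and Lemma A.3 give (b). ∎

## C Proof of Theorem 4.2

### C.1 Facts on Symmetric Cones

After a linear change of variables, $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra of rank $n$, with the trace inner product. We use the following standard facts (Faraut & Korányi, 1994, Chapters III, IV and VI).

- Each $w$ has a spectral decomposition $w=\sum_iw_ie_i$, with orthonormal $e_i\in\mathcal K$.
- The frame $(e_i)$ gives an orthogonal decomposition $\mathbb R^N=\bigoplus_{i\le j}E_{ij}$, with $E_{ii}=\mathbb Re_i$. When indices are grouped by simple factors, the numbers $a_{ij}=\dim E_{ij}$ do not depend on the frame.
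- The spans of faces are the spaces $E_P=\bigoplus_{i\le j,\ i,j\in P}E_{ij}$, over all frames and all $P\subset\{1,\dots,n\}$.
- Under Lebesgue measure, the eigenvalues have density proportional to $\prod_{i<j}|w_i-w_j|^{a_{ij}}$.

For real symmetric matrices, $E_{ij}$ is the $(i,j)$ entry in an eigenbasis, and $a_{ij}=1$.

Put $s_i=\max(-w_i,0)$. If no $w_i$ vanishes, then $\Pi$ is smooth near $w$, and $I-D$ acts on $E_{ij}$ as the scalar
$$
\gamma_{ij}=\frac{s_i+s_j}{|w_i|+|w_j|} \tag{9}
$$
(Sun & Sun, 2008). Consequently $F=E_{\{i:w_i>0\}}$, $T^\perp=E_{\{i:w_i<0\}}$ and $D(-w)=I-D(w)$.

### C.2 The Tail Bound

Fix a compact set $\Omega_0\subset\Omega$, and let $U_0=\Phi^{-1}(\Omega_0)$. Constants in $\lesssim$ may depend on $\mathcal K$, $\Omega_0$ and $p$. Rescaling $(b,c)$ does not change $M$, so we may assume $|w_i|\le1$ on $U_0$.

Let $\mathcal E(\varepsilon)$ be the set of points of $U_0$ where $J_m>0$ and
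$$
\|M^{-1}\|\ge1/\varepsilon,\qquad \langle h,(I-D)h\rangle\le\varepsilon\ \text{ for some unit } h\in L .
$$
Define $\mathcal E'(\varepsilon)$ in the same way, with $L^\perp$ and $D$ in place of $L$ and $I-D$.

**Lemma C.1.** For $0<\varepsilon<1/2$,
$$
\int_{\mathcal E(\varepsilon)}J_m\lesssim\varepsilon^{p^*(m)}\log^n(1/\varepsilon),\qquad
\int_{\mathcal E'(\varepsilon)}J_m\lesssim\varepsilon^{p^*(N-m)}\log^n(1/\varepsilon).
$$

*Proof.* Let $\gamma_1\le\dots\le\gamma_N$ be the eigenvalues of $I-D$. A bar denotes the maximum with $\varepsilon$.

*Step 1: the determinant is small.* On $\mathcal E(\varepsilon)$,
$$
J_m=\|\operatorname{adj}M\|/\|M^{-1}\|\le\varepsilon\|\operatorname{adj}M\|.
$$
Each term of a cofactor of $M$ uses at least $N-1$ of the first $N$ rows. At most $m$ of these supply entries of $A^T$, and the others supply distinct diagonal entries of $I-D$. Since all $\gamma_i\le1$,
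$$
J_m\lesssim\varepsilon\prod_{i\ge m+2}\bar\gamma_i. \tag{10}
$$

*Step 2: few subspaces contain $h$.* Fix $w$. If $A$ is uniform in a ball about the origin, then $L$ is a uniform subspace of codimension $m$. In the eigenbasis, any unit $h$ with $\langle h,(I-D)h\rangle\le\varepsilon$ lies in the box
$$
|h_i|\le\alpha_i:=(\varepsilon/\bar\gamma_i)^{1/2}.
$$
Put $\delta=\alpha_{m+1}$. The box meets $O\bigl(\prod_{i\le m+1}(\alpha_i/\delta)\bigr)$ cubes of a grid of side $\delta$.

A fixed vector of norm at least $1/2$ is within $\sqrt N\delta$ of $L$ with probability $O(\delta^m)$. So each cube contains a point of $L$ with norm in $[1/2,1]$ with probability $O(\delta^m)$. If $h$ exists, the segment $[h/2,h]$ supplies such points in $\gtrsim1/\delta$ of these cubes. Markov's inequality gives
$$
\mathbb P(h\text{ exists})\lesssim\delta\cdot\delta^m\prod_{i\le m+1}\frac{\alpha_i}{\delta}=\prod_{i\le m+1}(\varepsilon/\bar\gamma_i)^{1/2}. \tag{11}
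$$

For a list $\lambda$ of $N$ numbers in $[0,1]$, sorted increasingly, define
$$
\Psi(\lambda)=\prod_{i\le m+1}(\varepsilon/\bar\lambda_i)^{1/2}\prod_{i\ge m+2}\bar\lambda_i .
$$
By (10) and (11), the integral of $J_m$ over the section of $\mathcal E(\varepsilon)$ at $w$ is $O(\varepsilon\Psi(\gamma))$.

*Step 3: strict feasibility excludes rays.* Put $P(t)=\{i:s_i\le t\}$. We claim that, for a constant $C_0$, every point of $\mathcal E(\varepsilon)$ with nonzero eigenvalues satisfies
$$
|P(t)|\ge2\qquad\text{for }t\ge C_0\varepsilon. \tag{12}
$$
Suppose $P(t)\subset\{i\}$. By (9), every eigenvalue of $I-D$ other than $\gamma_{ii}$ exceeds $t/2$. Thus $h=\pm e_i+O(C_0^{-1/2})$. Since $\gamma_{ii}\in\{0,1\}$, a large $C_0$ forces $\gamma_{ii}=0$, and hence $\langle\mu,e_i\rangle=0$.

By compactness, there is a uniformly bounded $\mu_0\in\mu+L^\perp$ with $\langle\mu_0,e\rangle\gtrsim1$ for all unit $e\in\mathcal K$. Therefore
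$$
1\lesssim|\langle\mu_0,h\rangle|=|\langle\mu,h\rangle|\lesssim C_0^{-1/2},
$$
which is impossible for large $C_0$.

*Step 4: integration over the eigenvalues.* The function
$$
\psi_m(k)-1=\tfrac12(m+1-k)_++(k-m-1)_+
$$
is nonnegative and $1$-Lipschitz. Writing each logarithm as an integral gives
$$
-\log\Psi(\lambda)=\int_\varepsilon^1\Bigl(\psi_m\bigl(\#\{i:\lambda_i\le t\}\bigr)-1\Bigr)\frac{dt}{t}. \tag{13}
$$
Let $\sigma$ be the list with entries $\sigma_{ij}=\max(s_i,s_j)$, $i\le j$, each repeated $a_{ij}$ times. The number of its entries that are at most $t$ equals $\dim E_{P(t)}$, which is a face dimension. Whenever (12) holds, (13) therefore gives
$$
\Psi(\sigma)\lesssim\varepsilon^{p^*(m)-1}.
$$

Put $\tau_{ij}=\max(|w_i|,|w_j|)$. By (9), $\sigma_{ij}/2\le\gamma_{ij}\le2\sigma_{ij}/\tau_{ij}$. Replacing one entry $\sigma_{ij}$ by $\gamma_{ij}$ thus changes the count in (13) by at most one, on an interval of logarithmic length at most $\log(2/\tau_{ij})$. Hence
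$$
\varepsilon\Psi(\gamma)\lesssim\varepsilon^{p^*(m)}\prod_{i<j}\tau_{ij}^{-a_{ij}}\prod_i|w_i|^{-1}.
$$
Since $|w_i-w_j|\le2\tau_{ij}$, the eigenvalue density cancels the first product. On the region where all $|w_i|\ge\varepsilon^{p^*(m)}$, the second product integrates to $O(\log^n(1/\varepsilon))$. The remaining region has measure $O(\varepsilon^{p^*(m)})$, and $J_m$ is bounded. This proves the first bound.

For $\mathcal E'$, each cofactor term uses at least $m-1$ entries from distinct columns of $AD$. So $J_m$ is at most a constant times $\varepsilon$ times the product of the $m-1$ largest $d_i$, which is the analogue of (10). Steps 2–4 then apply to $(-w,L^\perp,N-m)$, with primal strict feasibility used in Step 3. ∎

### C.3 Divergence at the Critical Exponent

By (5) and (7), $G\notin L^p_{\rm loc}$ whenever
$$
\int_{O\cap\{J_m>0\}}J_m^{1-p}J_{m+1}^p=\infty \tag{14}
$$
for some compact $O\subset U$. The next lemma holds with $A$ either variable or fixed.

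**Lemma C.2.** Let $x_0=(A_0,w_0,\nu_0)\in U$, where $w_0$ has distinct eigenvalues. In each of the following cases, (14) holds near $x_0$ for $p=\psi_m(k)$.

**(i)** The $j$-th eigenvalue of $w_0$ is zero. With $P$ indexing the positive eigenvalues, $k=\dim E_{P\cup\{j\}}\ge m+2$. The map $A_0$ is injective on $E_P$ and maps $E':=E_{P\cup\{j\}}\cap e_j^\perp$ onto $\mathbb R^m$.

**(ii)** No eigenvalue of $w_0$ is zero, $k\le m$, and $J_{m+1}(x_0)>0$. Near $x_0$, the function $J_m$ is positive almost everywhere and vanishes on a submanifold $\Sigma\ni x_0$ of codimension $m-k+1$.

*Proof.* (i) Near $w_0$, the frame varies smoothly and $w_j$ is a local coordinate. Consider $w_j=-s<0$. By (9), the eigenvalues of $I-D$ are zero on $E_P$, comparable to $s$ on the rest of $E'$, and comparable to $1$ on $E'^\perp$.

Every set of $m$ coordinates omits at least $k-1-m$ coordinates of $E'$. By hypothesis, there are sets $S$ of sizes $m$ and $m+1$ with $E_P\subset\mathbb R^S\subset E'$ and $\det(A_SA_S^T)\gtrsim1$. Thus
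$$
0<J_m\lesssim s^{k-m-1},\qquad J_{m+1}\gtrsim s^{k-m-2}.
$$
The integrand in (14) is $\gtrsim s^{k-m-1-p}=s^{-1}$.

(ii) Since $J_m$ is smooth and nonnegative, $J_m\lesssim\operatorname{dist}(\cdot,\Sigma)^2$. The integrand is $\gtrsim\operatorname{dist}(\cdot,\Sigma)^{-(m-k+1)}$, which is not integrable. ∎

**Lemma C.3.** If $p^*(m)>1$, then $G\notin L^{p^*(m)}_{\rm loc}(\Omega)$.

*Proof.* Here $m+1$ is not a face dimension. In particular, $N-m\ge2$. Let $k$ attain the minimum defining $p^*(m)$.

If $k>m$, then $k$ is the smallest face dimension above $m$. Write $k=\dim E_{P\cup\{j\}}$ with $j\notin P$, so that $\dim E_P\le m<\dim E'$. Choose $w_0$ with the signs required in Lemma C.2(i). A generic $A_0$ in the open set of Lemma A.3 satisfies the rank conditions.

If $2\le k\le m$, then $k$ is the largest face dimension at most $m$. Choose $w_0$ with distinct nonzero eigenvalues and $F=E_P$ of dimension $k$. For any $j\notin P$,
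$$
\dim T\ge\dim E_{P\cup\{j\}}-1\ge m+1 .
$$
Take $u,v$ from Lemma A.3. Since $k\ge2$, there is a nonzero $h\in F\cap v^\perp$. Since $N-m\ge2$, some surjective $A_0$ has $u,h\in\ker A_0\subset v^\perp$.

As $U$ is open, we may perturb $A_0$ to a generic matrix subject to $A_0h=0$. Then (4) holds, so $J_{m+1}(x_0)>0$. The condition $\operatorname{rank}(A|_F)=k-1$ defines a submanifold of codimension $m-k+1$ on which $J_m=0$. Finally, $J_m>0$ almost everywhere nearby, because $\dim F\le m\le\dim T$. Lemma C.2(ii) applies. ∎

### C.4 Completion of the Proof

**(a)** If $p^*(m)=1$, Appendix B shows that $\partial z^*/\partial c$ has a nonzero singular part. Otherwise it equals $-G$, and Lemma C.3 gives necessity.

For sufficiency, suppose $Gh=\lambda h$ with $\|h\|=1$ and $\lambda\ge1/\varepsilon$. Solve $M(y,\eta)=(h/\lambda,0)$. Then $Dy=h\in L$, and
$$
\langle h,(I-D)h\rangle\le\langle Dy,(I-D)y\rangle=1/\lambda\le\varepsilon .
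$$
Also $\|M^{-1}\|\ge\|G\|$, so the point lies in $\mathcal E(\varepsilon)$. By (7) and Lemma C.1,
$$
\operatorname{vol}\{\theta\in\Omega_0:\|G\|\ge t\}\lesssim t^{-p^*(m)}\log^nt\qquad(t>2).
$$
Hence $G\in L^p(\Omega_0)$ for $p<p^*(m)$.

**(b)** By (a), (2) and Theorem 4.1, it suffices to show that $B\in L^p_{\rm loc}$ for $p<3$. By (5), $B$ is a convex combination of the matrices $A_S^{-1}$, padded with zero rows, with weights $\omega_S\det(A_S)^2/J_m$. Jensen's inequality gives, almost everywhere on $U_0$,
$$
J_m\|B\|^p\le\sum_{|S|=m}\omega_S\det(A_S)^2\|A_S^{-1}\|^p\lesssim\sum_{|S|=m}|\det A_S|^{2-p}.
$$
The absolute determinant of a square Gaussian matrix is a product of independent chi variables with $1,\dots,m$ degrees of freedom. It therefore has finite moments of every order above $-1$. For $p<3$, the right side is thus integrable over a ball of matrices $A$, uniformly in $w$ by rotation invariance. Now apply (7).

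**(c)** The pair $(z^*,\mu^*)$ depends only on the orthogonal affine spaces $\{z:Az=b\}$ and $c+L^\perp$. The map from data to such pairs is a surjective submersion, and pulling back by it preserves and reflects $W^{1,p}_{\rm loc}$ regularity. Exchanging the two spaces exchanges $z^*$ with $\mu^*$ and $m$ with $N-m$. Necessity therefore follows from (a).

Conversely, let $p<\min\{p^*(m),p^*(N-m)\}$. Then neither $m+1$ nor $N-m+1$ is a face dimension. By (6), almost everywhere,
$$
\dim\ker M=(\dim F-m)_++(\dim T^\perp-(N-m))_+\ne1 .
$$
So $\operatorname{adj}M=0$ almost everywhere on $\{J_m=0\}$. By (8), the derivatives of $w$, $\nu$ and $z$ have no singular part. They are bounded by a constant times $\|M^{-1}\|$, which it remains to estimate.

Suppose $\|M(y,\eta)\|\le\varepsilon$ for a unit vector $(y,\eta)$ and small $\varepsilon$. Put $h=Dy$ and $g=(I-D)y$. Then
$$
\|Ah\|\le\varepsilon,\qquad\|g-A^T\eta\|\le\varepsilon,\qquad\langle h,g\rangle\le2\varepsilon .
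$$
Since $A$ is uniformly onto, $\|y\|\gtrsim1$, so one of $h,g$ has norm $\gtrsim1$. Both $\langle h,(I-D)h\rangle$ and $\langle g,Dg\rangle$ are at most $\langle h,g\rangle$. Project the larger vector onto $L$ or $L^\perp$, respectively, and normalize it. This places the point in $\mathcal E(C\varepsilon)\cup\mathcal E'(C\varepsilon)$ for a constant $C$. Lemma C.1 and (7) give $\|M^{-1}\|\in L^p(\Omega_0)$. ∎

## D Details for Structured SDPs (Section 5)

Suppose $w$ is nonsingular and the columns of $V\in\mathbb R^{n\times r}$ form a basis of the range of $z=\Pi(w)$. By (9),
$$
F=\{VYV^T:Y\in\mathbb S^r\},\qquad T=\{XV^T+VX^T:X\in\mathbb R^{n\times r}\}. \tag{15}
$$

### D.1 Proof of Corollary 5.2

By (15), the two conditions in the corollary are (4). For each $r$, the ranks involved are constant outside a proper algebraic set of matrices $V$. By Theorem 4.1(c), it remains to check that (4) implies membership in $U_A$.

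The assumption on the row space gives dual strict feasibility. If $AT=\mathbb R^m$, there is an $h\in(I+T)\cap L$. Its compression to $\ker z$ is the identity, so $z+th\succ0$ for small $t>0$. ∎

### D.2 Proof of Theorem 5.3

Here $A=\operatorname{diag}$, $m=n$ and $\Omega_A=\{b>0\}\times\mathbb S^n$. The exponent in the theorem is $p^*(n)$. With $\Lambda=\operatorname{Diag}(b)^{1/2}$,
$$
Z^*(b,C)=\Lambda\,Z^*(\mathbf 1,\Lambda C\Lambda)\,\Lambda .
$$
It therefore suffices to prove Theorem 4.2(a) on $\Omega_A$.

**Bias.** On $U_A$ we always have $AT=\mathbb R^n$, because $T$ contains $Xz+zX$ for every diagonal $X$. By (15), $A|_F$ evaluates quadratic forms at the rows $v_1,\dots,v_n$ of $V$. Evaluating linearly independent polynomials at generic points gives a matrix of full rank. Thus $\dim(F\cap L)=(\Delta_r-n)_+$ almost everywhere on the set where $z$ has rank $r$.

Each rank $1,\dots,n$ occurs with positive measure. By Theorem 4.1(c), the layer is biased exactly when $n+1$ is triangular. From now on assume it is not, and let $\Delta_r\le n<\Delta_{r+1}$.

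**Divergence.** For $k=\Delta_{r+1}$, choose $w_0$ with distinct eigenvalues, of which $r$ are positive and one is zero, and with generic eigenvectors. The space $E_P$ corresponds to the $\Delta_r\le n$ quadratic monomials in $r$ variables. The space $E'$ corresponds to the $\Delta_{r+1}-1>n$ quadratic monomials in $r+1$ variables other than $x_{r+1}^2$. Generic evaluation has full rank, so Lemma C.2(i) applies.

For $k=\Delta_r$ with $r\ge2$, put $q=x_1^2-x_2^2-\dots-x_r^2$. Evaluation at the points $(\pm\|y\|,y)$ shows that every quadratic form vanishing on $\{q=0\}$ is a multiple of $q$. Choose nonzero zeros $v_1,\dots,v_n$ of $q$ such that the first $k-1$ determine $q$ up to scale. They span $\mathbb R^r$, since otherwise the square of a linear form would vanish on them. Let the positive eigenspace of $w_0$ be the column space of the resulting $V$. Then $\operatorname{diag}z>0$ and (4) holds.

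For nearby $V$, the first $k-1$ rows still determine one form up to scale. We have $J_m=0$ exactly when that form vanishes at the other $n-k+1$ rows. These equations are independent because $\nabla q(v_i)\ne0$. Their solution set depends only on the column space of $V$, and the map from $w$ to its positive eigenspace is a submersion. They therefore define a submanifold of codimension $n-k+1$ in $U_A$, and Lemma C.2(ii) applies.

**Tail bound.** In the bound for $\mathcal E(\varepsilon)$, only Step 2 of Lemma C.1 used integration over $A$. We replace it by integration over the eigenvector matrix $Q$ of $w$, which is Haar distributed. We first show that, uniformly over symmetric $Y$ with $1/2\le\|Y\|_F\le1$ and over $0<\delta\le1$,
$$
\mathbb P\bigl(\|\operatorname{diag}(QYQ^T)\|_\infty\le\delta\bigr)\lesssim\bigl(\delta\log(2/\delta)\bigr)^{n-1}. \tag{16}
$$

We may assume $\delta$ is small. On this event, $X=QYQ^T$ has an off-diagonal entry of magnitude at least $1/(4n)$. By symmetry, at the cost of a constant factor, we may require it to be $X_{12}$.

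Write $Q=g_2g_3\cdots g_nQ_0$ with independent factors. Here $Q_0$ is Haar, and $g_j$ is uniform in a small fixed neighborhood of the identity in the rotation group of the coordinates $\{1,2,j\}$. The product is again Haar. Condition on a $Q_0$ for which the event is possible, and apply $g_n,\dots,g_2$ in that order.

The rotations are small, so the leading $2\times2$ block always has one eigenvalue $\ge1/(8n)$ and one $\le-1/(8n)$. The entry $X_{jj}$ is unchanged after $g_j$ is applied. Given the earlier rotations, it is the value of a fixed quadratic form at a unit vector with bounded density on $S^2$ (on $S^1$ if $j=2$).

By interlacing, this form has eigenvalues of both signs bounded away from zero. After a uniformly conditioned linear change of variables, it is $x_1x_2+\lambda x_3^2$, with the last term absent if $j=2$. Uniformly in $a$, the set $\{|x_1x_2-a|\le\delta\}$ has area $O(\delta\log(2/\delta))$ inside a bounded square. The same bound thus holds for the volume in the unit ball where the form has magnitude at most $\delta$. By homogeneity, it holds on the sphere as well. Multiplying the $n-1$ conditional bounds proves (16).

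Now repeat Step 2. Every $h\in L$ has trace zero, so only cubes meeting that hyperplane matter. Since $z\ne0$, we may take the first coordinate to be a diagonal entry with $\gamma_1=0$, so that $\alpha_1=1$. Given the grid cells of the other coordinates, the trace condition leaves $O(1)$ choices for this one. The number of cubes therefore drops by a factor $\delta$.

By (16), each remaining cube is hit with probability $O(\delta^{m-1}\log^{n-1}(2/\delta))$. Since $\delta\ge\sqrt\varepsilon$, we recover (11) up to a power of $\log(1/\varepsilon)$. Steps 1, 3 and 4 and the sufficiency argument in Appendix C.4(a) are unchanged. They give $G\in L^p_{\rm loc}(\Omega_A)$ for every $p<p^*(n)$. ∎
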